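# The Stability Limit of Self-Organizing Maps on High-Dimensional Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat self-organizing map folds when its inputs are scattered too far in an extra dimension. We ask how large a good choice of lattice can make this stability limit. We consider Euclidean lattices of unit cell volume, uniform inputs and linear stability against folding, and let the map dimension tend to infinity. For vector quantization, the largest limit over all lattices tends to $\sqrt{3/(2\pi e)}$, and a random lattice attains this value. For a random lattice we also determine the limit for Gaussian neighborhoods of every fixed width $\sigma$. It is constant for $\sigma<1/\sqrt{2\pi}$, jumps there by a factor of about $2.23$, and then follows an explicit curve whose asymptote is the Ritter–Schulten law $2.02\,\sigma$. Beyond the jump, this curve is asymptotically the best possible among lattices with asymptotically least quantization error.

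## Motivation

Ritter and Schulten [RS] showed that Kohonen's self-organizing map (SOM) ignores noise in an additional input dimension until the half-width of the noise reaches a *stability limit* $s^*$. Schewtschenko [Sw] extended their calculation from the square grid to the other regular planar maps and found that the limit depends on the grid. For vector quantization (VQ) and cells of unit area, the square map has $s^*\approx0.612$ and the hexagonal map has $s^*\approx0.760$. For very wide Gaussian neighborhoods both have $s^*\approx\sigma\sqrt{3e/2}$. Intermediate widths are treated there by simulation and a qualitative argument.

### How stable can a map be?

This comparison suggests an extremal problem: which lattice ignores the most noise, and how much does it ignore? The choice matters more as the map dimension $n$ grows, since the cubic grid has the VQ limit $\sqrt{3/(4n)}$, which tends to zero.

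We show that the best lattices keep a positive VQ limit, and that their critical noise variance $s^{*2}/3$ tends to

$$D:=\frac1{2\pi e}.$$

This is also the least quantization error per coordinate in high dimension [ZF]. The result therefore resembles reverse water-filling, in which an optimal code ignores the Gaussian components whose variance is below the distortion level [CT]. That principle says nothing about local stability, however. For the hexagonal map the critical variance is $12/5$ times the quantization error.

### Earlier work

The persistence of stable equilibria under sufficiently small noise is surveyed in [CFP, Thm. 9]. Folding of chains and planar grids has been studied further in [DH] and, for stochastic variants of the SOM, in [GBO].

The closest geometric result is due to Novaga and Song [NS]. They prove that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of the ball. We use their lower bound for one half of the VQ result. The other half needs more than a surface area, because every folding mode must be controlled at once. For example, replacing a lattice $L$ by $L\times\mathbb Z$ preserves both asymptotically least surface area and asymptotically least quantization error, but adds $4$ to $3/s^{*2}$.

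Our main tool is an approximation of the *individual* facet areas of the Voronoi cell of a random lattice by a positive definite function (Theorem 2.1). Its proof builds on the Poisson approximation for random lattices [R2, Sö]. Spectra of weighted Voronoi graphs have been used for coloring problems in [DMMV], and high-dimensional Poisson–Voronoi cells are studied in [IKM].

## Overview / Reader's Guide

Chapter 1 expresses the stability limit through the facets of the Voronoi cell. Chapter 2 studies these facets. Chapter 3 contains the main results, Theorems 3.3 and 3.4. One longer proof is placed in the appendix. Sections marked with an asterisk can be skipped on a first reading.

# Part I. Preparatory work

## 1 Lattice maps

This chapter fixes the model and lists the averaging formulas that we use.

Throughout, $L\subset\mathbb R^n$ is a lattice whose Voronoi cell $V$ has volume one. For $v\in L\setminus\{0\}$ put

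$$F_v=V\cap(V+v),\qquad \omega_v=\frac{\operatorname{area}(F_v)}{|v|},\qquad \mu_v=\frac{\omega_v|v|^2}{2n},$$

where area means $(n-1)$-dimensional measure. The number $\mu_v$ is the volume of the cone from $0$ over $F_v$. The divergence theorem and $F_{-v}=F_v-v$ give

$$\sum_v\omega_v\,vv^T=2I,\qquad \sum_v\mu_v=1. \tag{1}$$

The quantization error per coordinate is $G(L)=\frac1n\int_V|x|^2dx$. We write $R$ for the radius of the ball of volume one, so that $R^2/n\to D$.

### 1.1 Definition of stability

The neurons are the points of $L$. The inputs are uniform in $\mathbb R^n\times[-s,s]$, with periodic boundary conditions modulo $NL$. When neuron $x'$ wins, neuron $x$ moves towards the input at a rate proportional to $h(x-x')$, where

$$h(v)=e^{-|v|^2/2\sigma^2}.$$

The value $\sigma=0$ stands for VQ, in which only the winner moves.

By symmetry, the flat state, with neuron $x$ at $(x,0)$, is an equilibrium of the mean dynamics. Reflection in the extra coordinate shows that perturbations along and across the map decouple to first order. As in [Sw], stability refers to the perturbations across the map.

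Lift each neuron $x$ to a small height $u_x$. At input height $z$, the bisector between $x$ and $x+v$ moves away from $x$ by $z(u_x-u_{x+v})/|v|+O(\|u\|^2)$. The slice of the feature set of $x$ therefore has volume

$$A_x(z)=1+z\sum_v\omega_v(u_x-u_{x+v})+o(\|u\|).$$

The mean drift of $u_x$ is

$$\sum_{x'}\frac{h(x-x')}{2s}\int_{-s}^s(z-u_x)A_{x'}(z)\,dz
=\sum_{x'}h(x-x')\Big[\frac{s^2}3\sum_v\omega_v(u_{x'}-u_{x'+v})-u_x\Big]+o(\|u\|).$$

Hence the mode $u_x=e^{ik\cdot x}$ grows at a positive multiple of the rate $\frac{s^2}3\eta(k)\lambda(k)-1$, where

$$\lambda(k)=\sum_{v\ne0}\omega_v(1-\cos k\cdot v),\qquad
\eta(k)=\frac{\sum_{v\in L}h(v)\cos k\cdot v}{\sum_{v\in L}h(v)}.$$

Both functions are periodic under $2\pi L^*$, where $L^*$ is the dual lattice. We may thus restrict $k$ to the Voronoi cell $Z$ of $2\pi L^*$. As the grid size $N$ grows, the admissible wave vectors become dense in $Z$, and the stability limit is

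$$\boxed{\,s^*(L,\sigma)^2=\frac3{\max_{k\in Z}\eta(k)\lambda(k)}\,} \tag{2}$$

For the square and hexagonal lattices this is the criterion of [RS, Sw].

### 1.2 \*Mean value formulas

A *random lattice* is drawn from the $SL_n(\mathbb R)$-invariant probability measure on lattices of cell volume one. Its dual has the same distribution. A linearly independent tuple of lattice vectors is *primitive* if its integer combinations are all the lattice points in its real span.

**Theorem 1.1** (Siegel, Rogers, Schmidt [Si, R1, Sm]). *For $1\le j<n$ and nonnegative or integrable $f$,*

$$\mathbb E\sum_{\substack{v_1,\dots,v_j\in L\\ \text{linearly independent}}}f(v_1,\dots,v_j)=\int_{(\mathbb R^n)^j}f.$$

*If only primitive tuples are summed, the right side is multiplied by $\prod_{i=0}^{j-1}\zeta(n-i)^{-1}$.*

We need two standard consequences. First, the event

$$\mathcal G=\{L\text{ has no nonzero vector shorter than }R/2\}$$

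has probability at least $1-2^{-n}$. Second, for $n\ge3$ and real $f\in L^1\cap L^2$,

$$\operatorname{Var}\sum_{v\ne0}f(v)\le2\zeta(n/2)^2\,\|f\|_2^2. \tag{3}$$

Indeed, the independent pairs contribute $(\int f)^2$ to the second moment. The other pairs are $(iu,ju)$ with $u$ primitive, $i\ge1$ and $j\ne0$. By Cauchy–Schwarz, each $(i,j)$ contributes at most $|ij|^{-n/2}\|f\|_2^2$.

## 2 The facets of the Voronoi cell

We first approximate the weights $\omega_v$ of a random lattice. We then show that long facet vectors carry little weight in any lattice with nearly least quantization error.

Fix $T>1$. Let $B$ be the centered ball of volume $T$ and radius $r=RT^{1/n}$. Put

$$c(v)=\operatorname{vol}\big(B\cap(B+v)\big),\qquad \rho_T=c/T^2.$$

Thus $\rho_T$ is the density of the difference of two independent uniform points of $B$.

**Theorem 2.1.** *For a random lattice and every fixed $T>1$,*

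$$\limsup_{n\to\infty}\ \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{v\in L\setminus\{0\}}\big|D\omega_v-\rho_T(v)\big|\Big]\le\frac{33}T.$$

For the proof, split $\omega_v=\omega_v^{\rm in}+\omega_v^{\rm out}$ according to the parts of $F_v$ inside and outside $B$. Let $B_x$ be the open ball with center $x$ and radius $|x|$. Its volume is $\theta(x)=(|x|/R)^n$.

### 2.1 \*The outer part

We start with a second moment bound of the kind used in [O]. Let $m(x)$ count the lattice points in the closed ball of volume $t$ about $x$. Unfolding the integrals and applying Theorem 1.1 gives $\int_Vm=t$ and $\mathbb E\int_Vm^2=t+t^2$. Hence $\mathbb E\int_V(m-t)^2=t$. A point $x\in V$ with $\theta(x)>t$ has $m(x)=0$, so

$$\mathbb E\operatorname{vol}\{x\in V:\theta(x)>t\}\le1/t. \tag{4}$$

Integrating (4) gives $\mathbb E\,G(L)\le R^2/(n-2)$. Comparison with the ball gives $G(L)\ge R^2/(n+2)$. This recovers the known fact that

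$$G(L)\to D\quad\text{in probability.} \tag{5}$$

Let $C$ be the cone from $0$ over $\partial V\setminus B$. In polar coordinates, volume is uniformly distributed in $\theta$ along each ray. So at least half of $C$ has $\theta>T/2$, and (4) yields $\mathbb E\operatorname{vol}(C)\le4/T$. On $\mathcal G$ we have

$$\sum_v\omega_v^{\rm out}\le\frac4{R^2}\sum_v\omega_v^{\rm out}|v|^2=\frac{8n}{R^2}\operatorname{vol}(C).$$

Therefore

$$\limsup_n\ \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_vD\omega_v^{\rm out}\Big]\le\frac{32}T. \tag{6}$$

### 2.2 \*The inner part

For $v\ne0$ consider the disc

$$\Delta_v=\{x:|x|=|x-v|\le r\},\qquad b(v)=\frac{\operatorname{area}(\Delta_v)}{|v|},\qquad \beta=\int b.$$

For $v\in L$, a point $x\in\Delta_v$ lies in $F_v$ exactly when $L\cap B_x=\emptyset$. Let $q_v$ be the fraction of $\Delta_v$ with this property. Then $\omega_v^{\rm in}=q_vb(v)$. We will show that $q_v$ is nearly constant.

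Define the law of a quadruple $(L,v,x,x')$ by its expectation

$$\mathbb Q[f]=\frac1\beta\,\mathbb E\sum_{v\in L\setminus\{0\}}b(v)\ \operatorname*{avg}_{x,x'\in\Delta_v}f(L,v,x,x').$$

By Theorem 1.1 this is a probability law, and $v$ has density $b/\beta$. Given $v$, the points $x,x'$ are independent and uniform in $\Delta_v$. Write $x=v/2+y$ and $x'=v/2+y'$.

**Lemma 2.2.** *As $n\to\infty$ we have $\beta\to T^2/(2D)$. Under $\mathbb Q$:*

1. *The Gram matrix of $v/(\sqrt2R)$, $\sqrt2y/R$, $\sqrt2y'/R$ tends to the identity in probability.*
2. *The pair $(\theta(x),\theta(x'))$ converges in law to two independent variables with density $2\vartheta/T^2$ on $[0,T]$.*
3. *$\operatorname{vol}(B_x\cap B_{x'})\to0$ in probability.*

*Proof.* The coarea formula gives

$$\int\frac{dv}{|v|}\int_{\Delta_v}f(x,x-v)\,dx=\int_B\frac{dx}{|x|}\int_{|\tilde x|=|x|}f(x,\tilde x)\,d\tilde x,$$

because both sides integrate $f$ against $\delta(\frac12|x|^2-\frac12|\tilde x|^2)$ over $x\in B$. The sphere of radius $|x|$ has area $n\theta(x)/|x|$. Hence

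$$\beta=\frac n{R^2}\int_0^T\vartheta^{1-2/n}d\vartheta\to\frac{T^2}{2D}.$$

The same formula shows that $|x|/R\to1$ and that $x$ and $x-v$ have independent uniform directions. Thus $|v|^2/R^2\to2$. Given $v$, the vectors $y,y'$ are independent and uniform in the ball of $v^\perp$ with squared radius $r^2-|v|^2/4$. This proves 1.

With $\alpha=|v|^2/(4R^2)\to\frac12$, we obtain for $0<\vartheta\le T$

$$\mathbb Q\big(\theta(x)\le\vartheta\mid v\big)=\Big(\frac{\vartheta^{2/n}-\alpha}{T^{2/n}-\alpha}\Big)_+^{(n-1)/2}\longrightarrow(\vartheta/T)^2,$$

which proves 2. Finally, $B_x\cap B_{x'}$ lies in a ball of squared radius $r^2-|x-x'|^2/4=(\frac34+o(1))R^2$. This proves 3. ∎

The following lemma says that, although $L$ is made to contain $v$, these balls are empty with the Poisson probability. It is proved in the appendix.

**Lemma 2.3.** *For $S=B_x$ and for $S=B_x\cup B_{x'}$,*

$$\mathbb Q(L\cap S=\emptyset)-\mathbb Q\big[e^{-\operatorname{vol}S}\big]\to0.$$

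*Proof of Theorem 2.1.* The two probabilities in Lemma 2.3 are $\mathbb Q[q_v]$ and $\mathbb Q[q_v^2]$. By Lemma 2.2 they tend to $q$ and $q^2$, where

$$q=\frac{2\gamma}{T^2},\qquad\gamma=\int_0^T\vartheta e^{-\vartheta}d\vartheta=1-(1+T)e^{-T}.$$

So the variance of $q_v$ tends to zero, and

$$\mathbb E\sum_v|\omega_v^{\rm in}-qb(v)|=\beta\,\mathbb Q|q_v-q|\to0. \tag{7}$$

Next we replace $b$ by $c$. Let $\kappa_{n-1}$ be the volume of the unit ball of $\mathbb R^{n-1}$. Inserting the factor $2t/|v|\ge1$ gives, for $0<|v|<2r$,

$$c(v)=2\kappa_{n-1}\int_{|v|/2}^r(r^2-t^2)^{(n-1)/2}dt\le\frac{4r^2-|v|^2}{n+1}\,b(v).$$

The factor in front of $b$ is bounded and tends to $2D$ in $\mathbb Q$-probability. Hence $\int(c-2Db)_+\to0$. Since also $\int c=T^2=\lim 2D\beta$, we get $\|c-2Db\|_1\to0$. By Theorem 1.1 and (7),

$$\mathbb E\sum_v|D\omega_v^{\rm in}-\gamma\rho_T(v)|\to0.$$

Replacing $\gamma$ by $1$ costs $1-\gamma\le1/T$. Adding (6) completes the proof. ∎

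### 2.3 \*Long facet vectors

The last preparatory result concerns deterministic lattices.

**Lemma 2.4.** *Let $L_n\subset\mathbb R^n$ be lattices of cell volume one with $G(L_n)\to D$. For every $\varepsilon>0$,*

$$\sum_{|v|^2>(2+\varepsilon)R^2}\mu_v\to0.$$

*Proof.* Assume $\varepsilon<1$ and measure lengths in units of $R$. Let $x$ be uniform in $V$. Write $x=t\bar x$ with $\bar x\in F_v$ and $0\le t\le1$. Then $v$ has law $\mu$, and $t^n$ is uniform on $[0,1]$.

We have $\mathbb P(|x|\le\varrho)\le\varrho^n$ and $\mathbb E|x|^2\to1$. Hence $|x|\to1$ in probability. Since $t\to1$ and $|\bar x-v|=|\bar x|$, also $|x-v|\to1$.

Put $\alpha=\frac12-\frac\varepsilon8$ and fix $0<\tau<1/\alpha-2$. Then $(1+\tau)^2<1+\tau/\alpha$, so for some $\delta>0$

$$\chi:=(1+\tau+\delta)^2\Big(\frac\alpha{\alpha+\tau}+\frac\delta\tau\Big)<1.$$

Let $z=x+U$, where $U$ is independent of $x$ and uniform in the centered ball of radius $\sqrt\tau$. Then $z\bmod L_n$ is uniform and independent of $U$. Let $W$ be the ball about $z$ of squared radius $1+\tau+\delta$. With probability tending to one, all of the following hold.

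- $W$ contains $0$ and $v$, and $(x-v/2)\cdot(x-z)\le\delta$. This is because the direction of $U$ is uniform.
- $W$ contains at most $n(1+\tau+\delta)^{n/2}$ lattice points, by Markov's inequality.
- If $|v|^2>2+\varepsilon$, then $|x-v/2|^2=\frac12|x|^2+\frac12|x-v|^2-\frac14|v|^2\le\alpha$.

Suppose that these hold and that $|v|^2>2+\varepsilon$. Then $m=v/2$ is the midpoint of two lattice points of $W$, and

$$\Big|x-\frac{\tau m+\alpha z}{\alpha+\tau}\Big|^2\le\frac{\tau^2\alpha+\alpha^2\tau+2\alpha\tau\delta}{(\alpha+\tau)^2}\le\frac{\alpha\tau}{\alpha+\tau}+\delta.$$

Thus $U=z-x$ lies in one of at most $n^2(1+\tau+\delta)^n$ balls of this squared radius. These balls depend only on $z\bmod L_n$. By independence, the probability of this event is at most $n^2\chi^{n/2}\to0$. ∎

# Part II. Analysis

## 3 Stability analysis

We evaluate the two factors in (2) for a random lattice, combine them, and then compare with other lattices. All limits of random quantities are in probability as $n\to\infty$.

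### 3.1 \*The factor $\lambda$

Put $\lambda_\infty(t)=(1-e^{-Dt^2})/D$.

**Lemma 3.1.** *For a random lattice:*

1. *$\sup_{k\in\mathbb R^n}\big(\lambda(k)-\lambda_\infty(|k|)\big)\to0$.*
2. *$\lambda(k_n)\to\lambda_\infty(t)$ for all deterministic vectors $k_n$ of fixed length $t$.*

*Proof.* Let $\lambda_T(k)=\sum_{v\in L}\rho_T(v)(1-\cos k\cdot v)$. Theorem 2.1 and Markov's inequality give

$$\limsup_n\ \mathbb P\big(\sup_k|D\lambda(k)-\lambda_T(k)|>\varepsilon\big)\le\frac{66}{\varepsilon T}. \tag{8}$$

Let $\varphi$ be the characteristic function of the uniform law on $B$, so that $\rho_T$ has Fourier transform $\varphi^2$. A coordinate of a uniform point of $B$ converges in law to $N(0,D)$. Hence $\varphi(k)^2-e^{-D|k|^2}\to0$ uniformly for bounded $|k|$. Since $\varphi^2\ge0$, it follows that $\varphi(k)^2\ge e^{-D|k|^2}-o(1)$ uniformly in all $k$.

We have $\rho_T\le1$ everywhere. For $|v|\ge r/2$, the set $B\cap(B+v)$ lies in a ball of squared radius $15r^2/16$, so $\rho_T(v)\le(15/16)^{n/2}$. Therefore

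$$\|\rho_T\|_2^2\le T2^{-n}+(15/16)^{n/2}\to0.$$

Now (3) yields

$$\lambda_T(k_n)\to1-e^{-Dt^2},\qquad\sum_{v\in L}\rho_T(v)\to1+\frac1T,$$

where $1/T$ is the term $v=0$. Together with (8) and $T\to\infty$, this proves 2.

For 1 we use positive definiteness. For every lattice and every $k$, unfolding and Cauchy–Schwarz on $V$ give

$$\sum_{v\in L}\rho_T(v)\cos k\cdot v=\frac1{T^2}\int_V\Big|\sum_{v\in L}\mathbf 1_B(x+v)e^{ik\cdot(x+v)}\Big|^2dx\ \ge\ \varphi(k)^2.$$

Thus $\lambda_T(k)\le1+1/T-e^{-D|k|^2}+o(1)$ for all $k$ simultaneously. Apply (8) and let $T\to\infty$. The supremum in 1 is nonnegative, as $k=0$ shows. ∎

### 3.2 \*The Gaussian neighborhood function

We allow the width to depend on $n$, so as to resolve the transition. Assume

$$\sigma_n\to\sigma\in[0,\infty),\qquad M_n=(2\pi\sigma_n^2)^{n/2},\qquad p_n=\frac{M_n}{1+M_n}\to p\in[0,1]. \tag{9}$$

Here $M_n$ is the expected total weight of the neighbors of the winner.

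**Lemma 3.2.** *For a random lattice, under (9),*

$$\sup_{k\in Z}\big|\eta(k)-\big(1-p+p\,e^{-\sigma^2|k|^2/2}\big)\big|\to0.$$

*Moreover, $Z$ contains the centered ball of radius $\pi R/2$ with probability tending to one.*

*Proof.* With probability at least $1-2^{-n}$, every nonzero $\xi\in2\pi L^*$ has length at least $\pi R$. This gives the second assertion.

If $\sigma_n=0$, then $\eta=1$. Otherwise let $g_j$ be the centered Gaussian density with variance $\varsigma_j^2=\sigma_n^2(1+jn^{-2/3})$ per coordinate, for $j=0,1,2$. Then

$$\eta(k)=\frac{1-p_n+p_n\Gamma(k)}{1-p_n+p_n\Gamma(0)},\qquad\Gamma(k)=\sum_{v\ne0}g_0(v)\cos k\cdot v.$$

Since $|\Gamma(k)|\le\Gamma(0)$ and $\mathbb E\,\Gamma(0)=1$, the case $p=0$ follows.

Let $p>0$. Then $M_n$ is eventually bounded away from zero, so $\sigma>0$ and $g_1(0),g_2(0)\to0$. The relative entropy between $g_0$ and $g_2$ is $O(n^{-1/3})$, so $\|g_0-g_2\|_1\to0$. By Theorem 1.1 and Poisson summation, uniformly in $k$,

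$$\Gamma(k)+o(1)=\sum_{v\in L}g_2(v)\cos k\cdot v=\sum_{\xi\in2\pi L^*}e^{-\varsigma_2^2|k-\xi|^2/2}.$$

For $k\in Z$ and $\xi\ne0$ we have $|k-\xi|\ge|\xi|/2\ge\pi R/2$. The terms with $\xi\ne0$ therefore sum to at most

$$e^{-(\varsigma_2^2-\varsigma_1^2)\pi^2R^2/8}\sum_\xi e^{-\varsigma_1^2|k-\xi|^2/2}\le e^{-(\varsigma_2^2-\varsigma_1^2)\pi^2R^2/8}\sum_{v\in L}g_1(v).$$

The exponent is of order $-n^{1/3}$, and the last sum has expectation $1+g_1(0)$. Hence $\Gamma(k)=e^{-\sigma^2|k|^2/2}+o(1)$ uniformly on $Z$. ∎

### 3.3 The stability limit of a random lattice

**Theorem 3.3.** *Let $L\subset\mathbb R^n$ be a random lattice of cell volume one. Assume (9) and put $a=\pi e\sigma^2$. Then, in probability,*

$$\boxed{\,s^*(L,\sigma_n)^2\ \longrightarrow\ \frac3{2\pi e}\Big[\max_{0\le y\le1}(1-y)(1-p+p\,y^a)\Big]^{-1}}$$

*In particular, for a fixed width $\sigma\ge0$,*

$$s^*(L,\sigma)^2\ \longrightarrow\ \frac3{2\pi e}\cdot
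\begin{cases}1&\text{if }2\pi\sigma^2<1,\\ 2&\text{if }2\pi\sigma^2=1,\\ (1+a)^{1+a}/a^a&\text{if }2\pi\sigma^2>1.\end{cases}$$

*In the last case, the wave vectors $k^*\in Z$ that first become unstable satisfy $|k^*|^2\to2\pi e\log(1+1/a)$.*

*Proof.* Put $f(t)=(1-p+pe^{-\sigma^2t^2/2})\lambda_\infty(t)$. Since $\lambda\ge0$, Lemma 3.1(1) and Lemma 3.2 give

$$\eta(k)\lambda(k)\le f(|k|)+o(1)\quad\text{uniformly on }Z. \tag{10}$$

A deterministic vector of fixed length $t$ lies in $Z$ with probability tending to one. At such a vector, $\eta\lambda\to f(t)$ by Lemma 3.1(2) and Lemma 3.2. Hence $\max\eta\lambda\to\sup f$. The substitution $y=e^{-Dt^2}$ in (2) gives the boxed formula.

The three cases correspond to $p=0,\frac12,1$. For $p=0$ the maximum is $1$. For $p=\frac12$ we have $a=e/2>1$, so $(1-y)(1+y^a)\le1$ and the maximum is $\frac12$. For $p=1$, the function $(1-y)y^a$ has its unique maximum $a^a/(1+a)^{1+a}$ at $y=a/(1+a)$. This uniqueness and (10) give the statement on $k^*$. ∎

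### 3.4 The most stable lattices

**Theorem 3.4.** *All lattices in this statement have cell volume one.*

*(a) For VQ, with the supremum taken over all lattices in $\mathbb R^n$,*

$$\boxed{\,\lim_{n\to\infty}\ \sup_L\ s^*(L,0)=\sqrt{\frac3{2\pi e}}\approx0.419\,}$$

*(b) Fix $\sigma>0$ and put $a=\pi e\sigma^2$. Every sequence $L_n\subset\mathbb R^n$ with $G(L_n)\to1/(2\pi e)$ satisfies*

$$\limsup_n\ s^*(L_n,\sigma)^2\le\frac3{2\pi e}\,\frac{(1+a)^{1+a}}{a^a}.$$

*If $2\pi\sigma^2>1$, then $s^*(L_n,\sigma)^2$ converges to this bound for some such sequence.*

*Proof.* (a) Theorem 3.3 shows that the lower limit is at least the stated value.

For the converse we use the theorem of Novaga and Song [NS], which rests on the Gaussian multi-bubble theorem [MN]. It states that the least surface area of a convex lattice tile of volume one is $(\sqrt2+o(1))\,n/R$. The mean of $\lambda$ over $Z$ is $\sum_v\omega_v$. Cauchy–Schwarz and (1) therefore give, uniformly in $L$,

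$$\max\lambda\ge\sum_v\omega_v\ge\frac{(\sum_v\omega_v|v|)^2}{\sum_v\omega_v|v|^2}=\frac{\operatorname{area}(\partial V)^2}{2n}\ge\frac{1-o(1)}D.$$

(b) Poisson summation and pairing $\xi$ with $-\xi$ give the standard inequality (cf. [B])

$$\eta(k)=e^{-\sigma^2|k|^2/2}\,\frac{\sum_\xi e^{-\sigma^2|\xi|^2/2}\cosh(\sigma^2k\cdot\xi)}{\sum_\xi e^{-\sigma^2|\xi|^2/2}}\ge e^{-\sigma^2|k|^2/2}.$$

Fix $t>0$ and let $k$ be a centered Gaussian vector with covariance $t^2I/n$. Then

$$\mathbb E\,\lambda(k)=\sum_v\mu_v\,\psi\Big(\frac{|v|^2}{2n}\Big),\qquad\psi(u)=\frac{1-e^{-t^2u}}u.$$

The function $\psi$ is positive, continuous and decreasing. By Lemma 2.4, $\liminf\mathbb E\,\lambda(k)\ge\psi(D)=\lambda_\infty(t)$. Moreover $0\le\lambda(k)\le|k|^2$ by (1), and $|k|^2\to t^2$ in mean square. It follows that

$$\liminf_n\ \max\eta\lambda\ \ge\ \liminf_n\ \mathbb E\big[e^{-\sigma^2|k|^2/2}\lambda(k)\big]\ \ge\ e^{-\sigma^2t^2/2}\lambda_\infty(t).$$

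Maximizing over $t$ proves the bound. A sequence attaining it exists by (5) and Theorem 3.3. ∎

### 3.5 Summary of the analytic results

For a random lattice and a fixed width, the limits are as follows.

| neighborhood | limit of $s^*$ |
|---|---|
| VQ, or Gauss with $\sigma<1/\sqrt{2\pi}\approx0.399$ | $\sqrt{3/(2\pi e)}\approx0.419$ |
| Gauss with $\sigma=1/\sqrt{2\pi}$ | $\sqrt{3/(\pi e)}\approx0.593$ |
| Gauss with $\sigma>1/\sqrt{2\pi}$ | $\sqrt{\frac3{2\pi e}(1+a)^{1+a}a^{-a}}$, increasing from $\approx0.936$ |

Since $(1+1/a)^{1+a}>e$, the last branch lies above the Ritter–Schulten line. For large $\sigma$ its square equals

$$\frac{3e}2\sigma^2+\frac3{4\pi}+O(\sigma^{-2}),$$

and its critical wave number is asymptotic to $\sqrt2/\sigma$.

The planar simulations of the square map in [Sw] also show a plateau, followed by a rise above the Ritter–Schulten line. The next table gives these values, rescaled to unit spacing. It is only an illustration, since our theorems concern $n\to\infty$.

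| $\sigma$ | 0.25 | 0.3 | 0.5 | 0.6 | 0.8 | 1.0 | 1.6 |
|---|---|---|---|---|---|---|---|
| simulation, $n=2$ | 0.71 | 0.72 | 1.09 | 1.36 | 1.76 | 2.15 | 3.26 |
| Theorem 3.3 | 0.42 | 0.42 | 1.12 | 1.30 | 1.69 | 2.08 | 3.27 |

# Part III. Epilogue

## 4 Conclusion and Outlook

In high dimension, a random lattice is asymptotically as stable under VQ as any lattice can be. It folds when the noise variance reaches its own quantization error per coordinate. Gaussian cooperation changes nothing until the total weight of the neighbors becomes comparable to that of the winner. The limit then more than doubles within a window of widths of order $1/n$.

Two questions remain open. The first is whether the hypothesis on $G$ can be dropped from Theorem 3.4(b). Below the jump, random lattices need not be the most stable of all. Indeed, for $n\ge2$ and $L=\kappa\mathbb Z^{n-1}\times\kappa^{1-n}\mathbb Z$, formula (2) gives $s^*\to\sigma\sqrt{3e/2}$ as $\kappa\to\infty$. This exceeds $\sqrt{3D}$ as soon as $\sigma^2>1/(\pi e^2)$.

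The second concerns perturbations within the map. They do not enter the stability limit (2), and we have not determined whether a random lattice is stable against them.

# Appendix. Calculations/Proofs

## Proof of Lemma 2.3

We use inclusion–exclusion. Theorem 1.1 evaluates the linearly independent terms, so the task is to rule out dependences.

Call a tuple $(u_1,\dots,u_j)$ of points of $L\cap S$ *free* if $v,u_1,\dots,u_j$ are linearly independent. Its *span* is the real span of these $j+1$ vectors. Call a free tuple *closed* if its span contains no further point of $L\cap S$. The empty tuple is included.

Let $N_j$ be the number of free $j$-tuples, and let $N_j'$ be the number of those that are not closed. Theorem 1.1, applied to $(v,u_1,\dots,u_j)$, gives for $j+1<n$

$$\mathbb Q[N_j]=\mathbb Q\big[(\operatorname{vol}S)^j\big]\le(2T)^j. \tag{11}$$

**Step 1: $\mathbb Q[N_j']\to0$ for every fixed $j\ge0$.**

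Measure lengths in units of $R$. Write $u_i=x+e_i$ if $u_i\in B_x$, and $u_i=x'+e_i$ otherwise. Call the tuple *regular* if the Gram matrix of

$$v/\sqrt2,\quad\sqrt2\,y,\quad\sqrt2\,y',\quad e_1,\ \dots,\ e_j$$

is within $\frac14$ of the identity in operator norm.

Suppose each $u_i$ is drawn independently and uniformly from a prescribed one of the two balls. Then $|e_i|\to1$, and the $e_i$ have independent uniform directions. By Lemma 2.2(1), the tuple is regular with probability tending to one. There are at most $2^j$ prescriptions, and each ball has volume at most $T$. So by Theorem 1.1 the expected number of free irregular tuples tends to zero.

The expected number of free tuples for which $(v,u_1,\dots,u_j)$ is not primitive is at most

$$\Big(1-\prod_{i=0}^j\zeta(n-i)^{-1}\Big)(2T)^j\to0.$$

It remains to show that, for large $n$, a regular tuple with $(v,u_1,\dots,u_j)$ primitive is closed. Let $u\in L\cap B_x$ lie in its span. By primitivity,

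$$u=m_0v+\sum_{i\ge1}m_iu_i\quad\text{with integers }m_i.$$

Let $A$ and $A'$ be the sums of the $m_i$ over the points assigned to $x$ and to $x'$, respectively. Then

$$u-x=\Big(m_0+\frac{A+A'-1}2\Big)v+(A-1)y+A'y'+\sum_{i\ge1}m_ie_i.$$

Regularity gives $|u-x|^2\ge\frac34H$, where

$$H=\tfrac12(2m_0+A+A'-1)^2+\tfrac12(A-1)^2+\tfrac12A'^2+\sum_{i\ge1}m_i^2\ \in\ \tfrac12\mathbb Z.$$

For large $n$ we have $|u-x|^2<T^{2/n}<\frac98$. This forces $H\le1$, and two cases remain.

- All $m_i$ with $i\ge1$ vanish. Then $m_0\in\{0,1\}$, so $u$ is $0$ or $v$. Both points lie on the boundary of the open ball $B_x$, so this case cannot occur.
- Exactly one $m_i$ with $i\ge1$ is nonzero. Then the first three terms of $H$ vanish, so $A=1$, $A'=0$ and $m_0=0$. Thus $u=u_i$.

The argument for $u\in B_{x'}$ is symmetric. This completes Step 1.

**Step 2: the exceptional event is negligible.**

Fix $K$. Let $\mathcal E$ be the event that some free tuple $I$ of length at most $K$ is not closed. On $\mathcal E$, choose such a tuple and a further point $u\in L\cap S$ in its span.

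Extend any free $j$-tuple $J$, by appending members of $I$, to a free tuple $J'$ whose span contains $I$. This span also contains $u$. The vector $v$, the members of $I$ and $u$ are linearly dependent, so the members of $I$ and $u$ cannot all belong to $J'$. Hence $J'$ is not closed.

The map $J\mapsto J'$ is injective, so

$$N_j\mathbf 1_{\mathcal E}\le N_j'+N_{j+1}'+\dots+N_{j+K}'.$$

By Step 1, $\mathbb Q[N_j\mathbf 1_{\mathcal E}]\to0$ for each $j$. The case $j=0$ gives $\mathbb Q(\mathcal E)\to0$.

**Step 3: inclusion–exclusion.**

Outside $\mathcal E$, induction on the length shows that every tuple of at most $K+1$ distinct points of $L\cap S$ is free. Thus $N_j/j!=\binom{|L\cap S|}j$ for $j\le K+1$. The Bonferroni inequalities give, outside $\mathcal E$,

$$\Big|\mathbf 1_{\{L\cap S=\emptyset\}}-\sum_{j=0}^K\frac{(-1)^jN_j}{j!}\Big|\le\frac{N_{K+1}}{(K+1)!}.$$

Take expectations, using Step 2, equation (11) and the Taylor remainder of $e^{-\operatorname{vol}S}$. We obtain

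$$\limsup_n\Big|\mathbb Q(L\cap S=\emptyset)-\mathbb Q\big[e^{-\operatorname{vol}S}\big]\Big|\le\frac{2(2T)^{K+1}}{(K+1)!}.$$

Letting $K\to\infty$ proves the lemma. ∎
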